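# WHAT DEEP ONE-CLASS CLASSIFICATION LEARNS: A DENSITY-ESTIMATION VIEWPOINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep one-class classification (DOCC) trains a network to output a constant on normal data and uses the remaining error as an anomaly score. A constant map would solve this task and detect nothing, so the objective does not tell us what the score estimates. We show that it estimates the data density. We consider bias-free deep ReLU networks of polynomial width, trained by gradient descent for time $t$ on $n$ samples from an arbitrary density $p$ on a Lipschitz set of dimension $k\ge3$. For data without antipodal overlap, such as images, the early-stopped score of an unseen input $x$ is asymptotically an explicit multiple of $(t\,p(x))^{-3/(k+1)}\chi^2_s$, where $s$ is the output dimension. This gives the limiting AUROC in closed form. It also characterizes consistency: as $t\to\infty$, DOCC recovers the density level sets that define optimal anomaly detection if and only if $s\to\infty$ and $t=o(n^{1+1/k})$. Anomalies outside the support are detected even when both conditions fail. No smoothness of $p$ is assumed.

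## 1 INTRODUCTION

The standard statistical target of anomaly detection (AD) is a level set $\{p>p_0\}$ of the normal-data density. This set has the smallest volume among regions with its false-alarm rate, and it is the Bayes decision region against uniformly distributed anomalies (Steinwart et al., 2005). Suitably tuned one-class SVMs recover it (Vert & Vert, 2006). So do neural classifiers fitted against synthetic anomalies by empirical risk minimization (Zhou et al., 2024; Lau et al., 2025).

Deep One-Class Classification (DOCC), also called Deep SVDD (Ruff et al., 2018), is a basic method of deep AD. To our knowledge, it has no comparable guarantee. Its loss contains no anomalies and no volume penalty, and it vanishes for a map that sends every input to the center. Any useful property of the score must therefore come from the initialization and the training trajectory.

Anonymous (2026) recently analyzed this trajectory. They express the motion of an unseen representation through the training residuals, and show that an anomaly is detected if it starts far from the center and moves little. They leave open when normal and anomalous inputs respond to training in systematically different ways. Appendix A reviews other related work.

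In this work, we answer that question for their model by identifying the limit of the score. Gradient descent erases the random initial function down to a length scale set by the local density of the data. The score measures what remains.

Our contributions are the following.

- We prove that the score vanishes on unseen normal inputs and stays bounded away from zero outside their support (Sec. 3.1).
- We show that the early-stopped score converges to a power of the density times a chi-squared factor, and we compute the limiting AUROC (Sec. 3.2).
- We give a necessary and sufficient condition for DOCC to recover density level sets (Sec. 3.3).
- We determine the limit for data with antipodal overlap, where bias-free networks can rank inputs incorrectly (Sec. 4).

## 2 DEEP ONE-CLASS CLASSIFICATION

This section specifies the data, the network and the training procedure.

**One-class AD setting.** Inputs lie on the unit sphere $\mathbb S^{d-1}$. The training points $x_1,\dots,x_n$ are drawn independently from $P$, and $P_n$ is their empirical measure.

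**Assumption 1 (Data).** *The set $M\subseteq\mathbb S^{d-1}$ is a finite union of Lipschitz images of $[0,1]^k$, with $k\ge3$. The distribution $P$ has a density $p$ with respect to the $k$-dimensional Hausdorff measure on $M$, denoted by $\mathrm{vol}$.*

This includes every density on the sphere when $d\ge4$, and every density on a compact $C^1$ submanifold of dimension at least three. We enlarge $M$ so that $M=-M$, and set $p=0$ outside $\operatorname{supp}P$.

We call $P$ *one-sided* if $p(x)p(-x)=0$ almost everywhere. This holds for nonnegative features such as pixels. It also holds whenever a constant coordinate is appended before normalization.

A test distribution $Q$ is *admissible* if its restriction to $\operatorname{supp}P$ is absolutely continuous with respect to $\mathrm{vol}$. Elsewhere it is arbitrary.

**Deep ReLU network.** As in Anonymous (2026), $\phi_{\mathbf W}(x)=A\psi_{\mathbf W}(x)$, where

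$$\psi_{\mathbf W}(x)=\sqrt{2/m}\,\sigma\big(W^L\cdots\sqrt{2/m}\,\sigma(W^1x)\big)\in\mathbb R^m$$

and $\sigma$ is the ReLU. The entries of $\mathbf W(0)$ are independent standard Gaussians. The matrix $A\in\{\pm1\}^{s\times m}$ has independent uniform entries and is not trained.

**DOCC score and training.** We run $T$ steps of gradient descent (GD) with step size $\eta$, without weight decay, on

$$\frac1{2n}\sum_{i=1}^n\|\phi_{\mathbf W}(x_i)-\mathbf c\|^2 .$$

The training time is $t=\eta T$. The score is $s_T(x)=\|\phi_{\mathbf W(T)}(x)-\mathbf c\|^2$, and $\bar s_T=s_T/s$ is the score per output coordinate.

The center $\mathbf c$ is obtained by applying a fixed piecewise affine function, with finitely many pieces, to each coordinate of the mean initial output $\int\phi_{\mathbf W(0)}\,dP_n$. This covers constant centers, the mean itself, and the usual rule that moves small coordinates of the mean to $\pm0.1$.

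**Assumption 2 (Training).** *The depth $L\ge2$ and the step size $\eta\in(0,1/L]$ are fixed. The numbers $T,s,m$ depend on $n$, with $t\to\infty$ and $m\ge(nst)^{C_0}$. Here $C_0$ is a sufficiently large constant depending only on $d$ and $L$.*

**Kernels.** Let $c_0(\rho)=\rho$ and $c_1(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$. Define

$$c_\ell=c_1\circ c_{\ell-1},\qquad q_\ell=c_1'\circ c_{\ell-1},\qquad \kappa_L=\sum_{\ell=1}^Lc_{\ell-1}\,q_\ell\cdots q_L .$$

At infinite width, $c_L$ is the covariance of the initial outputs and $\kappa_L$ is the gradient coupling, or neural tangent kernel (Jacot et al., 2018).

Both assumptions are in force throughout, and limits are taken as $n\to\infty$. Probabilities $\Pr$ refer to the sample, the initialization and independent test inputs. Constants in $\lesssim$ depend only on $d,L,k,M$ and the center rule, unless a subscript indicates otherwise.

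## 3 A DENSITY VIEW OF DEEP ONE-CLASS CLASSIFICATION

The analysis is governed by one length scale and one exponent:

$$h=\max\{t^{-1/(k+1)},\,n^{-1/k}\},\qquad \gamma=\frac3{k+1}.$$

The first term in $h$ is the resolution reached by GD. The second is the spacing of the sample. We say that training is *early stopped* if $t=o(n^{1+1/k})$, so that the first term dominates.

### 3.1 Why Training Does Not Collapse the Score

We first compare normal inputs with inputs outside their support.

**Theorem 1 (Absence of collapse).** *For $X\sim P$, we have $\bar s_T(X)=O_{\Pr}(h^3)$. If $x$ is at distance $r>0$ from $\operatorname{supp}P$, then for every $y>0$,*

$$\limsup_{n\to\infty}\Pr\big(\bar s_T(x)\le y\big)\lesssim\sqrt{y/r^3}.$$

Since $h\to0$, the AUROC tends to one against every anomaly distribution that gives no mass to $\operatorname{supp}P$. This holds even for $s=1$ and without early stopping. The proof is in Appendix C.

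### 3.2 How the Score Encodes the Density

On the support, the score tends to zero for common and rare inputs alike. Its leading coefficient distinguishes them. Define

$$g_k=2^k\pi^{\frac{k-1}2}\Gamma\big(\tfrac{k+1}2\big),\qquad \Theta_k=\frac{2\,\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2)}\,g_k^{-\gamma},\qquad C_{k,L}=\Theta_k\,\Gamma(\gamma)\,\frac L\pi\Big(\frac{\pi}{L(L+1)}\Big)^{\gamma}.$$

**Theorem 2 (What DOCC learns).** *Suppose that $P$ is one-sided and training is early stopped. Set*

$$v(x)=C_{k,L}\,p(x)^{-\gamma}\in(0,\infty].$$

*Let $Q$ be admissible and $X\sim Q$.*

*(i) If $s\to\infty$, then $t^\gamma\bar s_T(X)\to v(X)$ in probability, as elements of $[0,\infty]$.*

*(ii) If $s$ is fixed, then for every $y>0$,*

$$Q\{x:\ t^\gamma\bar s_T(x)\le y\}\ \longrightarrow\ \Pr\big(v(X)\,\chi_s^2/s\le y\big)\quad\text{in probability},$$

*where $\chi^2_s$ is a chi-squared variable with $s$ degrees of freedom, independent of $X$.*

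By (i), $t^{-1}(C_{k,L}/\bar s_T)^{1/\gamma}$ is a consistent density estimator. Part (ii) describes the score distribution of a single trained network, without averaging over initializations.

The exponent has a simple heuristic explanation. Near $x$, the initial function has power of order $|\xi|^{-k-3}$ at frequency $\xi\in\mathbb R^k$. GD damps this frequency at a rate of order $p(x)|\xi|^{-k-1}$. The frequencies that survive until time $t$ therefore exceed $(tp(x))^{1/(k+1)}$, and their total power is of order $(tp(x))^{-3/(k+1)}$. The proof is in Appendix D.

Define the AUROC against $Q$ as $(P\otimes Q)\{(x,x'):s_T(x)<s_T(x')\}$.

**Corollary 1 (Limiting AUROC).** *In the setting of Theorem 2(ii), the AUROC against $Q$ converges in probability to*

$$\Pr\Big(F_{s,s}<\big(p(X)/p(X')\big)^{3/(k+1)}\Big),$$

*where $X\sim P$, $X'\sim Q$ and the Fisher variable $F_{s,s}$ are independent.*

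The limit depends on neither the depth nor the center. For $s=2$ it equals $\mathbb E\big[p(X)^\gamma/(p(X)^\gamma+p(X')^\gamma)\big]$. For large $s$, the variance of $\log F_{s,s}$ is about $4/s$. Resolving a fixed density ratio therefore takes an output dimension of order $k^2$.

### 3.3 When DOCC Is a Consistent Detector

Fix $p_0>0$ and let $\mathcal N=\{p>p_0\}$. Assume that $P(p=p_0)=0$ and $0<P(\mathcal N)<1$. DOCC accepts the region $\widehat{\mathcal N}=\{s_T\le\tau_n\}$. The threshold $\tau_n$ may depend on the data, the network and $P$.

**Theorem 3 (Characterization of consistency).** *For every one-sided $P$, the following are equivalent.*

*(a) $s\to\infty$ and $t=o(n^{1+1/k})$.*

*(b) For some thresholds, $P(\widehat{\mathcal N}\triangle\mathcal N)\to0$ in probability.*

*(c) For some thresholds, $Q(\widehat{\mathcal N}\triangle\mathcal N)\to0$ in probability for every admissible $Q$.*

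*Under (a), statement (c) holds for any thresholds whose false-alarm rate tends to $1-P(\mathcal N)$ in probability.*

Taking $Q$ to be $P$ and the uniform distribution on $M$ shows that DOCC attains the Bayes risk of Steinwart et al. (2005) in the limit, without seeing any real or synthetic anomaly. The dimension $k$ need not be known, because any schedule with $t=O(n)$ is early stopped for every $k$.

The two conditions in (a) remove different errors. If $s$ stays bounded, the chi-squared factor keeps perturbing the ranking. If training runs too long, the score detects gaps between training points and raises false alarms in regions of high density. The proof is in Appendix E.

## 4 BEYOND ONE-SIDED DATA: THE EFFECT OF REMOVING BIASES

DOCC networks omit biases to prevent collapse. As a side effect, a first-layer unit that switches at $x$ also switches at $-x$. Data near $-x$ then affect the score at $x$ to leading order. Let $\omega=q_2(-1)\cdots q_L(-1)\in(0,\frac12]$, and define

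$$\mathbf a=\frac1\pi\begin{pmatrix}\frac{L(L+1)}2&\omega\\ \omega&\frac{L(L+1)}2\end{pmatrix},\qquad \mathbf b=\frac1\pi\begin{pmatrix}L&\omega\\ \omega&L\end{pmatrix},\qquad \mathbf p=\begin{pmatrix}p(x)&0\\0&p(-x)\end{pmatrix}.$$

**Theorem 4 (The limit for arbitrary densities).** *Without one-sidedness, Theorem 2 holds with $v(x)=\infty$ when $p(x)=0$, and otherwise with*

$$v(x)=\Theta_k\int_0^\infty z^{\gamma-1}H_x(z)\,dz,\qquad H_x(z)=\big[e^{-z\mathbf a\mathbf p}\,\mathbf b\,e^{-z\mathbf p\mathbf a}\big]_{11}. \tag{1}$$

*This equals $C_{k,L}\,p(x)^{-\gamma}$ if $p(-x)=0$. It is strictly smaller if $p(-x)=p(x)$.*

For example, place equal density on two antipodal caps, and slightly higher density on a third cap whose antipode is empty. As $s\to\infty$, DOCC ranks the densest cap as the most anomalous of the three. One-sidedness therefore cannot be dropped from Theorem 3.

## 5 CONCLUSION AND LIMITATIONS

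Wide DOCC networks estimate the density of their training data through the part of the random initialization that GD has not yet removed. This determines their limiting AUROC and the exact conditions under which they are consistent.

Our results concern the kernel regime and do not cover feature learning, pretraining or weight decay. The dimensions $d$ and $k$ are fixed, and $k\le2$ is excluded. We give no convergence rate in Theorem 2 and report no experiments. For large $k$, the limit may require very large samples.

# APPENDIX

## A FURTHER RELATED WORK

**Kernel scores and densities.** Silverman (1984) showed that the local bandwidth of a smoothing spline is a power of the design density. De Vito et al. (2014) estimate supports by spectral filtering. The closest analogue of Theorem 2 is due to Pauwels et al. (2018). They show that population ridge leverage scores of Sobolev kernels behave like a power of a bounded density on $\mathbb R^d$ at its continuity points. Their proof uses a variational formula for the score. The DOCC score involves two different kernels and the GD filter, so that formula does not apply. We also treat arbitrary densities, lower-dimensional supports and the sharp sample-size threshold.

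**Random initial functions.** The mechanism studied here is related to random network distillation (Burda et al., 2019), which Wang et al. (2019) connected to support estimation. For a fixed dataset, Zanger et al. (2026) derive the infinite-width law of its errors. Jeong et al. (2026) express its score as a two-kernel residual variance, analogous to $V$ below, and decompose it by frequency on a uniform periodic grid. Our concern is the local large-sample limit of such a variance. The exponent $3/(k+1)$ appears, for full-dimensional data, in Chen et al. (2024) as the smoothness of the initial function relative to the tangent kernel.

**Techniques.** Endpoint expansions of ReLU kernels and their parity effects are due to Bietti & Bach (2021). The comparison of Taylor coefficients in Lemma 2 follows Chen & Xu (2021). Discarding a perturbation that is low rank plus small is standard in the Birman–Solomyak approach to Weyl laws; see Rozenblum & Tashchiyan (2021) for Weyl laws with singular measures. Lemma 4 combines this idea with the Hilbert–Schmidt Lipschitz inequality (Kittaneh, 1985).

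## B KERNEL AND FINITE-WIDTH ESTIMATES

The functions $c_1$ and $c_1'=\frac12+\frac1\pi\arcsin$ have nonnegative Taylor coefficients summing to one. Hence

$$\kappa_L(\rho)=\sum_{j\ge0}a_j\rho^j,\qquad c_L(\rho)=\sum_{j\ge0}b_j\rho^j,$$

with $a_j,b_j\ge0$, $\sum a_j=L$ and $\sum b_j=1$. Let $\alpha_+,\beta_+$ be the diagonal entries of $\mathbf a,\mathbf b$, and let $\alpha_-,\beta_-$ be their off-diagonal entries.

**Lemma 1.** *(i) We have $a_0>0$, $a_j\ge jb_j$ and $b_j\gtrsim(1+j)^{-5/2}$.*

*(ii) We have $L-\kappa_L(\langle x,y\rangle)\lesssim|x-y|$ on the sphere. As $J\to\infty$,*

$$\sum_{j>J}(\pm1)^ja_j\sim\alpha_\pm\sqrt{\frac2{\pi J}},\qquad \sum_{j>J}(\pm1)^jjb_j\sim\beta_\pm\sqrt{\frac2{\pi J}}.$$

*Proof.* (i) The first summand of $\kappa_L$ is $g(\rho)=\rho\,q_1\cdots q_L=\rho\,c_L'(\rho)=\sum jb_j\rho^j$. Thus $a_j\ge jb_j$. Also, $b_0=c_L(0)>0$ and $a_0\ge c_{L-1}(0)q_L(0)>0$.

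Every $q_\ell(0)$ is positive, and so is $q_2'(0)$. Hence $c_L'$ dominates a positive multiple of $(1+\rho)c_1'(\rho)$ coefficientwise. The odd coefficients of $\arcsin$ are of order $j^{-3/2}$, so $(j+1)b_{j+1}\gtrsim(1+j)^{-3/2}$.

(ii) We have $c_1(\cos\theta)=\cos\theta+O(\theta^3)$. By induction, $c_\ell(\cos\theta)=\cos(\theta+O(\theta^2))$ and $q_\ell(\cos\theta)=1-\theta/\pi+O(\theta^2)$.

At the other endpoint, $q_1(-\cos\theta)=\theta/\pi$ and $c_1(-\cos\theta)=O(\theta^3)$. Since $c_1$ is smooth on $(-1,1)$, the functions $c_{\ell-1}$ and $q_\ell$ with $\ell\ge2$ change by $O(\theta^3)$ between $-1$ and $-\cos\theta$. Therefore

$$\kappa_L(\pm\cos\theta)=\kappa_L(\pm1)-\alpha_\pm\theta+O(\theta^2),\qquad g(\pm\cos\theta)=g(\pm1)-\beta_\pm\theta+O(\theta^2).$$

This proves the first claim. Now put $\cos\theta=e^{-z}$, so that $\theta\sim\sqrt{2z}$. Karamata's Tauberian theorem (Bingham et al., 1987, Cor. 8.1.7) states that, for summable $w_j\ge0$, the relation $\sum w_j(1-e^{-jz})\sim C\sqrt z$ implies $\sum_{j>J}w_j\sim C/\sqrt{\pi J}$. Apply it to the even and odd parts of $\kappa_L$ and $g$. ∎

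By summation over dyadic blocks, Lemma 1 gives, for $J\ge1$,

$$\sum_{j>J}a_j\lesssim J^{-1/2},\qquad\sum_{j\le J}ja_j\lesssim J^{1/2},\qquad\sum_{j\le J}b_j(1+j)^{\frac{k+1}2}\lesssim J^{\frac{k-2}2}. \tag{2}$$

The last bound uses $k\ge3$.

Let $\mathcal H=\bigoplus_j(\mathbb R^d)^{\otimes j}$ and $\Phi(x)=(\sqrt{a_j}\,x^{\otimes j})_j$. For $f\in\mathcal H$, write $f(x)=\langle f,\Phi(x)\rangle$. Then

$$\|\Phi(x)\|^2=L,\qquad\|\Phi(x)-\Phi(y)\|^2\lesssim|x-y|. \tag{3}$$

The constant function $1$ is represented in $\mathcal H$, because $a_0>0$. For finitely supported signed measures on the sphere, write $\mu(f)=\int f\,d\mu$ and

$$\langle\mu,\mu'\rangle_*=\iint c_L(\langle x,y\rangle)\,\mu(dx)\,\mu'(dy).$$

We next compare both kernels with Sobolev spaces.

**Lemma 2.** *There is a bounded linear map $H^{(d+1)/2}(\mathbb R^d)\to\mathcal H$ that preserves values on the sphere. Moreover, $|\mu(f)|\lesssim\|f\|_{H^{(d+3)/2}}\|\mu\|_*$.*

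*Proof.* For $\nu\in\{\frac12,\frac32\}$, consider the kernel

$$\int_0^\infty e^{-u|x-y|^2/2}\,u^{-\nu-1}e^{-1/(2u)}\,du .$$

Its Fourier transform is a multiple of $(1+|\xi|^2)^{-\nu-d/2}$, so it reproduces $H^{\nu+d/2}(\mathbb R^d)$. On the sphere, $e^{-u|x-y|^2/2}=e^{-u}e^{u\langle x,y\rangle}$. For $j\ge2$, the coefficient of $\langle x,y\rangle^j$ is therefore at most $\Gamma(j-\nu)/j!\lesssim j^{-\nu-1}$.

By Lemma 1(i), all coefficients are $\lesssim a_j$ when $\nu=\frac12$, and $\lesssim b_j$ when $\nu=\frac32$. Cauchy–Schwarz gives the second claim. It also gives $|\mu(f)|\lesssim\|f\|_{H^{(d+1)/2}}\|\mu(\Phi)\|$, and the Riesz representation theorem yields the first claim. ∎

**The linear dynamics.** For any function $f_0$, consider the recursion

$$f_{N+1}(x)=f_N(x)-\eta\int\kappa_L(\langle x,y\rangle)f_N(y)\,P_n(dy). \tag{4}$$

Then $f_T(x)=\mu_x(f_0)$, where $\mu_x$ is $\delta_x$ plus a signed measure on the sample. Since $\eta L\le1$, each step is a contraction in $L^2(P_n)$. Hence $|f_N(x)|\le(1+Lt)\|f_0\|_\infty$ for $N\le T$, and $\|\mu_x\|_{\mathrm{TV}}\le1+Lt$.

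Define

$$\Sigma=\int\Phi\otimes\Phi\,dP,\qquad\Psi=(I-\eta\Sigma)^T,\qquad U(x)=\Psi\Phi(x),$$

and define $\Sigma_n,\Psi_n,U_n$ in the same way from $P_n$. For $f\in\mathcal H$, we have $\mu_x(f)=(\Psi_nf)(x)$, so $\mu_x(\Phi)=U_n(x)$. The spectral theorem gives

$$\|\Psi_nf\|\le\|f\|,\qquad\|\Psi_nf\|^2_{L^2(P_n)}\le\frac{\|f\|^2}t,\qquad\|f-\Psi_nf\|^2\le t\|f\|^2_{L^2(P_n)}. \tag{5}$$

The same bounds hold for $\Psi$ and $P$.

Let $D$ multiply the $j$-th component of $\mathcal H$ by $b_j/a_j$. The central quantity is

$$V(x)=\|\mu_x\|_*^2=\|D^{1/2}U_n(x)\|^2 .$$

Both $V(x)$ and $|\mu_x(1)|$ are bounded by constants. Let $\Pi_\delta$ be the projection onto the components $j>\delta/h^2$. By Lemma 1(i),

$$\|D\Pi_\delta\|\le h^2/\delta. \tag{6}$$

We split $V=V^{\rm lo}_\delta+V^{\rm hi}_\delta$, where $V_\delta^{\rm hi}(x)=\|D^{1/2}\Pi_\delta U_n(x)\|^2$.

The next lemma connects these objects to the finite network. Write $\psi=\psi_{\mathbf W(0)}$.

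**Lemma 3.** *Fix the sample and two further points, and let $\mathcal Z$ be the set of all these points. With probability $1-o(1)$ over the initialization, the following hold.*

*(i) For every $z\in\mathcal Z$,*

$$\big\|\phi_{\mathbf W(T)}(z)-\mathbf c-\big(A\mu_z(\psi)-\mu_z(1)\mathbf c\big)\big\|=o(\sqrt{sh^3}).$$

*(ii) For all signed measures $\mu,\mu'$ on $\mathcal Z$ of total variation $O(t)$,*

$$\langle\mu(\psi),\mu'(\psi)\rangle=\langle\mu,\mu'\rangle_*+o(h^3),\qquad\|\mu(\psi)\|_\infty=o(h^{3/2}).$$

*All $o(\cdot)$ bounds are deterministic and uniform in $\mathcal Z$.*

*Proof.* Let $J_{\mathbf W}$ be the parameter Jacobian of $\phi_{\mathbf W}$, let $J_0=J_{\mathbf W(0)}$, and let $H_0$ be the parameter Jacobian of $\psi_{\mathbf W}$ at initialization. Set $\Lambda=nst$.

We use three estimates from Anonymous (2026, Proposition 1, Theorem 8 and Lemma 8). The first two build on Zhou et al. (2026). When $m$ exceeds a polynomial in $\Lambda$, they hold with probability $1-o(1)$ for all $z,z'\in\mathcal Z$.

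- For $\mathbf W,\mathbf W'$ within distance $\Lambda$ of $\mathbf W(0)$, we have $\|J_{\mathbf W}(z)-J_0(z)\|\le e$ and $\|\phi_{\mathbf W'}(z)-\phi_{\mathbf W}(z)-J_{\mathbf W}(z)(\mathbf W'-\mathbf W)\|\le e\|\mathbf W'-\mathbf W\|$, where $e\lesssim\sqrt s\,\Lambda^{1/3}m^{-1/6}$.
- The matrix $B_0(z,z')=H_0(z)H_0(z')^\top$ satisfies $|\operatorname{tr}B_0-\kappa_L(\langle z,z'\rangle)|\lesssim m^{-1/6}$.
- We have $\|J_0(z)J_0(z')^\top-(\operatorname{tr}B_0)I_s\|\lesssim(s+\log\Lambda)\max_{\mathcal Z^2}\|B_0\|_{\rm F}$.

With probability $1-o(1)$, all initial weight matrices have operator norm $\lesssim\sqrt m$. The chain rule then gives $\|H_0\|\lesssim m^{-1/2}$, so $\|B_0\|_{\rm F}\lesssim m^{-1/2}$. For large $C_0$, all three errors are at most $\Lambda^{-4}$.

Given one layer, the preactivations of the next are independent Gaussians across neurons. Bernstein's inequality, the Lipschitz continuity of $c_1$ and induction over the layers bound $|\langle\psi(z),\psi(z')\rangle-c_L(\langle z,z'\rangle)|$ by $O(\sqrt{\log m/m})\le\Lambda^{-4}$. Gaussian tails give the same bound for $\|\psi(z)\|_\infty$. Since $h^3\ge1/t$, this proves (ii).

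For (i), let $r_N=\phi_{\mathbf W(N)}-\mathbf c$, and let $\|\cdot\|_n$ be the $L^2(P_n)$ norm. We have $\mathbb E\|\phi_{\mathbf W(0)}(z)\|^2=s$, and hence $\mathbb E\|\mathbf c\|^2\lesssim s$. So $\|r_0\|_n\le\sqrt{ns}$ with probability $1-o(1)$.

Inside the ball of radius $\Lambda$, the Jacobians are bounded, so a GD step has length $\lesssim\eta\|r_N\|_n$. There, $r_N$ follows (4) on $\mathcal Z$ up to an error $\lesssim\eta\Lambda^{-4}\|r_N\|_n$ per step. By induction, for $N\le T$,

$$\|r_N\|_n\le(1+C\eta\Lambda^{-4})^N\sqrt{ns}\le2\sqrt{ns},\qquad\|\mathbf W(N)-\mathbf W(0)\|\lesssim t\sqrt{ns}=o(\Lambda).$$

The recursion (4) amplifies each error by at most $1+Lt$. Therefore $\|r_T(z)-\mu_z(r_0)\|\lesssim t^2\Lambda^{-4}\sqrt{ns}=o(\sqrt{sh^3})$. ∎

## C FORMAL GUARANTEES FOR SECTION 3.1

By Assumption 1, $M$ has an $r$-net with $\lesssim r^{-k}$ points for every $r\le1$. We begin with a stability estimate for GD whose constant does not grow with the training time.

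**Lemma 4.** *Let $\Phi_1,\Phi_2$ be random elements of $\mathcal H$ on a common probability space, with $\|\Phi_i\|^2\le L$. Let $\Psi^{(i)}=(I-\eta\,\mathbb E[\Phi_i\otimes\Phi_i])^T$, with $T\ge2$. Suppose that $\Phi_1-\Phi_2=\Delta_0+\Delta_1$, where both terms are bounded and $\Delta_0$ lies in a fixed subspace of dimension $N$. Then*

$$\mathbb E\|\Psi^{(1)}\Phi_1-\Psi^{(2)}\Phi_2\|^2\lesssim N/t+\mathbb E\|\Delta_1\|^2 .$$

*Proof.* Define $S_i:L^2\to\mathcal H$ by $S_ig=\sqrt t\,\mathbb E[g\Phi_i]$, and set

$$Y_i=\begin{pmatrix}0&S_i\\S_i^*&0\end{pmatrix},\qquad F(y)=y\,(1-y^2/T)_+^T.$$

We have $\|Y_i\|^2\le tL\le T$, so the upper right block of $F(Y_i)$ is $\Psi^{(i)}S_i$. Hence

$$t\,\mathbb E\|\Psi^{(1)}\Phi_1-\Psi^{(2)}\Phi_2\|^2\le\|F(Y_1)-F(Y_2)\|_{\rm HS}^2 .$$

Now $|F'(y)|\le(1+2y^2)e^{-y^2/2}$ and $F(\pm\infty)=0$. Thus $F$ is a Lipschitz function of the angle $2\arctan y$ on the circle, uniformly in $T$. Equivalently,

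$$|F(y)-F(y')|\lesssim|(y+\mathrm i)^{-1}-(y'+\mathrm i)^{-1}|.$$

Take orthonormal eigenbases $(e_l)$ and $(e'_{l'})$ of the compact operators $Y_1$ and $Y_2$, with eigenvalues $y_l$ and $y'_{l'}$. For any bounded function $G$,

$$\|G(Y_1)-G(Y_2)\|^2_{\rm HS}=\sum_{l,l'}|G(y_l)-G(y'_{l'})|^2\,|\langle e_l,e'_{l'}\rangle|^2 .$$

It follows that $\|F(Y_1)-F(Y_2)\|_{\rm HS}\lesssim\|(Y_1+\mathrm i)^{-1}-(Y_2+\mathrm i)^{-1}\|_{\rm HS}$.

Finally, $Y_1-Y_2=E_0+E_1$ with self-adjoint $E_0,E_1$, where $\operatorname{rank}E_0\le2N$ and $\|E_1\|^2_{\rm HS}=2t\,\mathbb E\|\Delta_1\|^2$. By the resolvent identity, adding $E_1$ changes the resolvent by at most $\|E_1\|_{\rm HS}$ in Hilbert–Schmidt norm. Adding $E_0$ changes it by an operator of rank at most $2N$ and norm at most $2$. ∎

We record two consequences. First take $\Phi_1=\Phi(X)$ with $X\sim P$, and $\Phi_2=0$. Let $\Delta_0$ be the feature vector of the point nearest to $X$ in a $t^{-1/(k+1)}$-net. By (3),

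$$\mathbb E\|U(X)\|^2\lesssim t^{-1/(k+1)}. \tag{7}$$

Next condition on the sample. Take $\Phi_1=\Phi(X)$, $\Phi_2=\Phi(Y)$ and $\Delta_0=0$, where $(X,Y)$ is an optimal coupling for the Wasserstein distance $\mathcal W_1(P,P_n)$. Since $\|U_n(X)-U_n(Y)\|\le\|\Phi(X)-\Phi(Y)\|$, we obtain

$$\mathbb E\|U_n(X)-U(X)\|^2\lesssim\mathbb E\,\mathcal W_1(P,P_n)\lesssim n^{-1/k}. \tag{8}$$

The last bound holds whenever the support has covering numbers $\lesssim r^{-k}$ with $k>2$ (Boissard & Le Gouic, 2014, Cor. 1.2).

We now show that functions in $\mathcal H$ are fitted quickly at unseen normal inputs.

**Lemma 5.** *For each $\zeta>0$ there is a $K$ such that, for all large $n$ and all $f\in\mathcal H$,*

$$\Pr\big(|\mu_X(f)|>Kh^{(k+1)/2}\|f\|\big)\le\zeta,\qquad X\sim P.$$

*Proof.* Let $R=n^{(k+1)/(2k)}$ and $\mathcal G=\{g\in\mathcal H:\|g\|_{L^2(P_n)}\le1,\ \|g\|\le R\}$. By (5), $\Psi_nf/(h^{(k+1)/2}\|f\|)$ belongs to $\mathcal G$. It suffices to show that $\mathbb E\sup_{g\in\mathcal G}P(|g|>K)\le\zeta$.

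Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Projecting onto the feature vectors of an $N$-point net gives $\sum_{i>N}\lambda_i\lesssim N^{-1/k}$. Hence $\lambda_{N+1}\lesssim N^{-1-1/k}$.

Take $N=\lceil\epsilon n\rceil$ and write $g=g_1+g_2$, where $g_1$ is the projection onto the first $N$ eigenvectors. For $\|g\|\le R$, we have $P|g_2|\le R\lambda_{N+1}^{1/2}\lesssim_\epsilon1$. Symmetrization and the contraction inequality give

$$\mathbb E\sup_{\|g\|\le R}P_n|g_2|\lesssim R\lambda_{N+1}^{1/2}+R\Big(\frac1n\sum_{i>N}\lambda_i\Big)^{1/2}\lesssim_\epsilon1 .$$

Each set $\{|g_1|>K/2\}$ is a disjoint union of two half-spaces in $N$ fixed features. By the Vapnik–Chervonenkis bound, the expected supremum of $|P-P_n|$ over these sets is $\lesssim\sqrt{N/n}$. Markov's inequality gives, for $g\in\mathcal G$,

$$P(|g|>K)\le P(|g_1|>\tfrac K2)+\frac{2P|g_2|}K,\qquad P_n(|g_1|>\tfrac K2)\le\frac{2(1+P_n|g_2|)}K .$$

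Thus $\mathbb E\sup_{\mathcal G}P(|g|>K)\le C\sqrt{N/n}+C_\epsilon/K$. Choose $\epsilon$ small and then $K$ large. ∎

Since $k\ge3$, taking $f=1$ shows that the center is negligible on normal inputs:

$$\|\mu_X(1)\,\mathbf c\|=o_{\Pr}(\sqrt{sh^3}),\qquad X\sim P. \tag{9}$$

The low-degree part of the initial function is also small.

**Lemma 6.** *For $X\sim P$, we have $V_\delta^{\rm lo}(X)=O_{\Pr}(\sqrt\delta\,h^3)$, uniformly in $\delta\in[h^2,1]$.*

*Proof.* Let $Z_j$ be independent centered Gaussian polynomials with covariance $\langle x,y\rangle^j$, independent of everything else. Fix $j$ and put $r=\frac12(1+j)^{-1/2}$. Choose a smooth cutoff $\chi$ on $\mathbb R^d$ that equals one on $M$, is supported within distance $r$ of $M$, and has derivatives of order $l$ bounded by $C_lr^{-l}$. Its support has Lebesgue measure $\lesssim r^{d-k}$.

Near the diagonal, the covariance of $Z_j(x/|x|)$ is $e^{j\vartheta(x,y)}$, where $\vartheta=\log\langle x/|x|,y/|y|\rangle$ is smooth. Both $\vartheta$ and its gradient vanish on the diagonal. By Faà di Bruno's formula, derivatives of the covariance of order $2l$ are $O((1+j)^l)$ there.

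Consequently, the derivatives of order $l$ of $\widetilde Z_j(x)=\chi(x)Z_j(x/|x|)$ have variance $O(r^{-2l})$. This gives $\mathbb E\|\widetilde Z_j\|^2_{H^l}\lesssim r^{d-k-2l}$ for $l=0$ and $l=d+1$. By Cauchy–Schwarz,

$$\mathbb E\|\widetilde Z_j\|^2_{H^{(d+1)/2}}\lesssim r^{-k-1}\lesssim(1+j)^{(k+1)/2}.$$

By Lemma 2, independence and (2), the sum $\sum_{j\le\delta/h^2}\sqrt{b_j}\,Z_j$ agrees on $M$ with a random $f\in\mathcal H$ satisfying $\mathbb E\|f\|^2\lesssim(\delta/h^2)^{(k-2)/2}$. Lemma 5 yields $\mu_X(f)^2=O_{\Pr}(\delta^{(k-2)/2}h^3)$.

The measure $\mu_X$ is supported in $M$. Given $X$ and the sample, $\mu_X(f)$ is therefore a centered Gaussian with variance $V^{\rm lo}_\delta(X)$. The claim follows because the reciprocal of a standard Gaussian is $O_{\Pr}(1)$. ∎

For lower bounds we must allow for the dependence of $\mathbf c$ on $A$. Define

$$V^\circ(x)=\min_{\varsigma\in\mathbb R}\|\mu_x-\varsigma P_n\|_*^2 .$$

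The minimizing $\varsigma$ is bounded, because $V$ is bounded and $\|P_n\|_*^2\ge b_0$.

Let $f_{x,r}$ be a translate and dilate of a fixed smooth bump, with values in $[0,1]$, support in the ball $B(x,r)$, and $f_{x,r}(x)=1$. For $r\le2$, we have $\|f_{x,r}\|^2_{H^{(d+3)/2}}\lesssim r^{-3}$. Lemma 2 gives, for every $y$,

$$|\mu_y(f_{x,r})|\lesssim r^{-3/2}V^\circ(y)^{1/2}+P_n(B(x,r)). \tag{10}$$

If $B(x,r)$ contains no training point, then $\mu_x(f_{x,r})=1$. Therefore

$$P_n(B(x,r))=0\quad\Longrightarrow\quad V^\circ(x)\gtrsim r^3. \tag{11}$$

**Lemma 7.** *Uniformly in the sample, in $x$ and in $y\ge h^3$,*

$$\Pr\big(\bar s_T(x)\le y\mid x_1,\dots,x_n\big)\lesssim\sqrt{y/V^\circ(x)}+o(1).$$

*Proof.* We may assume that $V^\circ(x)>y$. Suppose that $\bar s_T(x)\le y$ and that Lemma 3(i) holds. Then at least half of the coordinates of $A\mu_x(\psi)-\mu_x(1)\mathbf c$ have absolute value at most $\sqrt{8y}$.

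By the center rule, coordinate $i$ equals one of a bounded number of variables $(Aw)_i-b$. Here $w=(\mu_x-\varsigma P_n)(\psi)$, the number $\varsigma$ is bounded, and neither $\varsigma$ nor $b$ depends on $A$.

Condition on a $\mathbf W(0)$ satisfying Lemma 3(ii). Then $\|w\|^2\ge V^\circ(x)/2$ and $\|w\|_\infty=o(\|w\|)$. By the Berry–Esseen theorem,

$$\Pr\nolimits_A\big(|(Aw)_i-b|\le\sqrt{8y}\big)\lesssim\sqrt{y/V^\circ(x)}+o(1).$$

Sum over the pieces of the center rule, and apply Markov's inequality to the fraction of small coordinates. ∎

**Proof of Theorem 1.** By (6)–(8) and Lemma 6 with $\delta=1$, we have $V(X)=O_{\Pr}(h^3)$. Since $\mathbb E_A\|Aw\|^2=s\|w\|^2$, Lemma 3 and (9) give the first claim. The second follows from (11) and Lemma 7. ∎

## D FORMAL GUARANTEES FOR SECTIONS 3.2 AND 4

In this section training is early stopped. For large $n$ we thus have $t=h^{-(k+1)}$ and $t^\gamma=h^{-3}$, and $n^{-1/k}=o(h)$. We do not assume one-sidedness, and $v$ is given by (1).

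When $p(x)>0$, the function $H_x$ is nonnegative and decays exponentially. Indeed, $\mathbf b$ is positive definite, and if $p(-x)>0$ then $\mathbf a\mathbf p$ is similar to the positive definite matrix $\mathbf p^{1/2}\mathbf a\mathbf p^{1/2}$. If $p(-x)=0$, then

$$H_x(z)=\beta_+e^{-2\alpha_+p(x)z}. \tag{12}$$

We use the following property of rectifiable sets (Ambrosio et al., 2000, Thm. 2.83, combined with Lebesgue differentiation). For $\mathrm{vol}$-almost every $x\in M$ there is a $k$-dimensional tangent space $\mathsf T_x$. For each integrable $f\ge0$ and almost every $x$, the image of $r^{-k}f\,\mathrm{vol}$ under $y\mapsto(y-x)/r$ converges vaguely, as $r\to0$, to $f(x)$ times Lebesgue measure on $\mathsf T_x$.

The main step is the local limit of $V$.

**Lemma 8.** *For $X\sim P$, we have $V(X)/h^3\to v(X)$ in probability.*

*Proof.* Fix $0<\varepsilon\le\delta\le1$.

*Step 1: truncating the coupling.* Let

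$$E=\{x\in M:\ P(B(x,r)\cup B(-x,r))\le Kr^k\text{ for all }r>0\}.$$

This set is symmetric. By the tangent property, we can choose $K=K(\varepsilon)$ with $P(E)\ge1-\varepsilon$. The measure $\nu_h=h^{-k}P|_E$ gives mass at most $K(2r/h)^k$ to every ball of radius $r$.

Define $\Phi'=\mathbf 1_E\,\Pi_\varepsilon\Phi$, $\Sigma'=\int\Phi'\otimes\Phi'\,dP$ and $U'(x)=(I-\eta\Sigma')^T\Phi'(x)$. We apply Lemma 4 to $\Phi(X)$ and $\Phi'(X)$.

Let $\hat x$ be the point nearest to $x$ in an $\varepsilon^{-1/8}h$-net with $N\lesssim\varepsilon^{k/8}h^{-k}$ points. Take $\Delta_0=(I-\Pi_\varepsilon)\Phi(\hat X)$. By (2) and the inequality $1-\rho^j\le j(1-\rho)$,

$$\|(I-\Pi_\varepsilon)(\Phi(x)-\Phi(\hat x))\|^2\le|x-\hat x|^2\sum_{j\le\varepsilon/h^2}ja_j\lesssim\varepsilon^{1/4}h,\qquad\int_{E^c}\|\Pi_\varepsilon\Phi\|^2dP\lesssim\varepsilon^{1/2}h .$$

Also, $N/t\lesssim\varepsilon^{1/4}h$. Lemma 4 gives $\mathbb E\|U(X)-U'(X)\|^2\lesssim\varepsilon^{1/4}h$. Together with (6) and (8), this yields

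$$\limsup_n\ h^{-3}\,\mathbb E\big\|D^{1/2}\Pi_\delta\big(U_n(X)-U'(X)\big)\big\|^2\lesssim\varepsilon^{1/4}/\delta. \tag{13}$$

*Step 2: expanding the truncated dynamics.* Define

$$\kappa^h(y,y')=h^{-1}\sum_{j>\varepsilon/h^2}a_j\langle y,y'\rangle^j,\qquad c^h(y,y')=h^{-3}\sum_{j>\delta/h^2}b_j\langle y,y'\rangle^j .$$

For $x\in E$, expand $(I-t\Sigma'/T)^T$ by the binomial theorem. Since $t=h^{-1}h^{-k}$,

$$h^{-3}\|D^{1/2}\Pi_\delta U'(x)\|^2=\sum_{N,N'=0}^T\binom TN\binom T{N'}\Big(\frac{-1}T\Big)^{N+N'}I_{N,N'}, \tag{14}$$

where, with $y_0=y_0'=x$,

$$I_{N,N'}=\int c^h(y_N,y'_{N'})\prod_{i=1}^N\kappa^h(y_{i-1},y_i)\,\nu_h(dy_i)\prod_{i=1}^{N'}\kappa^h(y'_{i-1},y'_i)\,\nu_h(dy'_i).$$

By Lemma 1, $|c^h|\lesssim_\delta1$ and

$$|\kappa^h(y,y')|\lesssim_\varepsilon|\langle y,y'\rangle|^{\varepsilon/h^2}\le\exp\Big(-\frac{\varepsilon\min_\pm|y\pm y'|^2}{2h^2}\Big).$$

The growth bound on $\nu_h$ now gives $\sup_y\int|\kappa^h(y,\cdot)|\,d\nu_h\le C_\varepsilon$. Moreover, the part of this integral at distance more than $Rh$ from $\{y,-y\}$ tends to zero as $R\to\infty$, uniformly in $y$ and $h$.

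It follows that the terms of (14) are dominated by $C_\delta C_\varepsilon^{N+N'}/(N!\,N'!)$. Each $I_{N,N'}$ can also be restricted, with arbitrarily small error, to points within a fixed multiple of $h$ from $\{x,-x\}$.

*Step 3: passing to the tangent space.* Write such points as $y=\iota(x+hz)$ and $y'=\iota'(x+hz')$, with signs $\iota,\iota'$. Then $\langle y,y'\rangle=\iota\iota'(1-h^2|z-z'|^2/2)$.

Apply Lemma 1(ii) separately to even and odd $j$. It shows that $h^{-1}\sum_{j>\varepsilon/h^2}(\pm1)^ja_j\delta_{jh^2}$ converges weakly to $\alpha_\pm(2\pi)^{-1/2}u^{-3/2}\,du$ on $[\varepsilon,\infty)$. The same holds for $jb_j$, with $\beta_\pm$ and cutoff $\delta$. Hence, uniformly for bounded $z,z'$,

$$\kappa^h(y,y')-\alpha_{\iota\iota'}G_\varepsilon(z-z')\to0,\qquad c^h(y,y')-\beta_{\iota\iota'}S_\delta(z-z')\to0,$$

where

$$G_\varepsilon(z)=\int_\varepsilon^\infty\frac{e^{-u|z|^2/2}}{\sqrt{2\pi}\,u^{3/2}}\,du,\qquad S_\delta(z)=\int_\delta^\infty\frac{e^{-u|z|^2/2}}{\sqrt{2\pi}\,u^{5/2}}\,du .$$

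Now apply the tangent property to $p\mathbf 1_E$ and its reflection. For almost every $x\in E$, the measure $\nu_h$ near $\pm x$ converges, in the variable $z$, to $p(\pm x)$ times Lebesgue measure on $\mathsf T_x\cong\mathbb R^k$. The sum over signs in $I_{N,N'}$ becomes a matrix product, and the integral becomes a convolution evaluated at zero. Thus

$$I_{N,N'}\to\big[(\mathbf a\mathbf p)^N\mathbf b(\mathbf p\mathbf a)^{N'}\big]_{11}\,(2\pi)^{-k}\int_{\mathbb R^k}\widehat G_\varepsilon^{\,N+N'}\,\widehat S_\delta\,d\xi .$$

By dominated convergence, (14) tends to

$$v_{\varepsilon,\delta}(x)=(2\pi)^{-k}\int\widehat S_\delta(\xi)\,H_x\big(\widehat G_\varepsilon(\xi)\big)\,d\xi .$$

*Step 4: removing the truncations.* The Fourier transform of $e^{-u|z|^2/2}$ on $\mathbb R^k$ is $(2\pi/u)^{k/2}e^{-|\xi|^2/(2u)}$. Integrating in $u$ gives

$$\widehat G_\varepsilon(\xi)\uparrow g_k|\xi|^{-k-1}\quad(\varepsilon\downarrow0),\qquad\widehat S_\delta(\xi)\uparrow(k+1)g_k|\xi|^{-k-3}\quad(\delta\downarrow0).$$

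First let $\varepsilon\to0$ with $\delta$ fixed. Since $\widehat S_\delta$ is integrable and $H_x$ is bounded, $v_{\varepsilon,\delta}(x)$ converges to $v_{0,\delta}(x)$, defined by the same integral with $\widehat G_\varepsilon$ replaced by its limit. By (13) and $P(E^c)\le\varepsilon$, we get $V_\delta^{\rm hi}(X)/h^3\to v_{0,\delta}(X)$ in probability.

Next let $\delta\to0$. Monotone convergence gives

$$v_{0,\delta}(x)\uparrow\frac{(k+1)g_k}{(2\pi)^k}\int|\xi|^{-k-3}H_x\big(g_k|\xi|^{-k-1}\big)\,d\xi=\frac{|\mathbb S^{k-1}|\,g_k^{1-\gamma}}{(2\pi)^k}\int_0^\infty z^{\gamma-1}H_x(z)\,dz .$$

The prefactor equals $\Theta_k$, so this limit is $v(x)$. Lemma 6 controls $V^{\rm lo}_\delta$ and completes the proof. ∎

To describe a single trained network, we also need the residuals at different test inputs to decorrelate.

**Lemma 9.** *For independent $X,X'\sim P$, we have $\langle\mu_X,\mu_{X'}\rangle_*=o_{\Pr}(h^3)$.*

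*Proof.* The inner product equals $\langle U_n(X),DU_n(X')\rangle$. By Cauchy–Schwarz and Lemma 6, the components $j\le\delta/h^2$ contribute $O_{\Pr}(\sqrt\delta\,h^3)$.

By (6)–(8), the remaining components contribute $\langle U(X),D\Pi_\delta U(X')\rangle+o_{\Pr}(h^3)$. Applying (5) for $P$, and then (6) and (7), gives

$$\mathbb E\langle U(X),D\Pi_\delta U(X')\rangle^2\le t^{-1}\,\mathbb E\|D\Pi_\delta U(X')\|^2\lesssim\delta^{-2}h^{k+6}.$$

Let $n\to\infty$ and then $\delta\to0$. ∎

It remains to treat inputs of zero density, which may lie inside the support.

**Lemma 10.** *For every admissible $Q$ and every $K$,*

$$\mathbb E\,Q\{x:\ p(x)=0,\ V^\circ(x)\le Kh^3\}\to0 .$$

*Proof.* Outside $\operatorname{supp}P$ this follows from (11). By admissibility, it remains to prove the claim with $\mathrm{vol}$ in place of $Q$.

Choose $R$ large in terms of $K$, and fix $\epsilon>0$. Let $\mathcal A_n$ be the set of $x\in M$ such that

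$$p(x)=0,\qquad V^\circ(x)\le Kh^3,\qquad P_n(B(x,Rh))\le\epsilon h^k,\qquad\mathrm{vol}(B(x,Rh))\le C(Rh)^k,$$

where $C$ is twice the volume of the unit ball in $\mathbb R^k$. By the tangent property, Markov's inequality and dominated convergence, the last two conditions exclude a part of $\{p=0\}$ with expected volume $o(1)$.

Take $x,y\in\mathcal A_n$ with $|x-y|\ge Rh$, and let $f=f_{x,Rh}$. Then $f(x)-f(y)=1$. By (10) and the choice of $R$, both $|\mu_x(f)|$ and $|\mu_y(f)|$ are at most $\frac14$ for large $n$. Represent $f$ in $\mathcal H$ by Lemma 2. Then (3) and (5) give

$$\tfrac14\le\langle f-\Psi_nf,\ \Phi(x)-\Phi(y)\rangle^2\lesssim t\,P_n(B(x,Rh))\,|x-y|\le\epsilon\,|x-y|/h .$$

So any two points of $\mathcal A_n$ are either less than $Rh$ apart or at least $ch/\epsilon$ apart, for a constant $c>0$.

Cover $M$ by $\lesssim(\epsilon/h)^k$ sets of diameter less than $ch/\epsilon$. Each meets $\mathcal A_n$ in volume at most $C(Rh)^k$. Hence $\mathrm{vol}(\mathcal A_n)\lesssim(\epsilon R)^k$, and $\epsilon$ was arbitrary. ∎

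**Proof of Theorems 2 and 4.** Let $X,X'\sim Q$ be independent. On $\{p(X)=0\}$, Lemmas 7 and 10 show that $\bar s_T(X)/h^3\to\infty$ in probability.

On $\{p>0\}$, the measure $Q$ is absolutely continuous with respect to $P$. Convergence in probability under $P$ therefore transfers to $Q$ there. Put $w_x=h^{-3/2}\mu_x(\psi)$. Where the densities are positive, Lemmas 3, 8 and 9 and equation (9) give

$$\sqrt{\bar s_T(X)/h^3}=\|Aw_X\|/\sqrt s+o_{\Pr}(1)$$

and, in probability,

$$\|w_X\|^2\to v(X),\qquad\langle w_X,w_{X'}\rangle\to0,\qquad\|w_X\|_\infty\to0 .$$

The matrix $A$ is independent of $(X,X',w_X,w_{X'})$. Conditionally on these variables, $\|Aw_X\|^2/s$ has mean $\|w_X\|^2$ and variance at most $2\|w_X\|^4/s$. This proves (i).

For fixed $s$, Lindeberg's theorem shows that $Aw_X$ and $Aw_{X'}$ are, conditionally, asymptotically independent Gaussians with covariances $v(X)I_s$ and $v(X')I_s$. Hence the first two moments of $Q\{t^\gamma\bar s_T\le y\}$ converge to $\Pr(v(X)\chi^2_s/s\le y)$ and to its square. Chebyshev's inequality proves (ii).

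If $p(-x)=0$, then (12) gives

$$v(x)=\Theta_k\Gamma(\gamma)\,\beta_+\,(2\alpha_+p(x))^{-\gamma}=C_{k,L}\,p(x)^{-\gamma}.$$

This proves Theorem 2.

If $p(-x)=p(x)>0$, diagonalize $\mathbf a$ and $\mathbf b$ in the basis $(1,\pm1)/\sqrt2$. Set $r=\alpha_-/\alpha_+$ and $r'=\beta_-/\beta_+$, so that $0<r<r'<1$. Then

$$\frac{v(x)}{C_{k,L}\,p(x)^{-\gamma}}=\frac12\sum_\pm\frac{1\pm r'}{(1\pm r)^\gamma}\le\frac12\sum_\pm(1\pm r)^{1-\gamma}<1 .$$

The first inequality holds because the sum decreases in $r'$. The second follows from strict concavity, since $0<\gamma<1$. This completes the proof of Theorem 4. ∎

**Proof of Corollary 1.** Apply Theorem 2(ii) to $P$ and to $Q$. The two laws of the rescaled score converge weakly on $[0,\infty]$, in probability. The limit under $P$ has no atoms, so the product of the limits gives no mass to ties. The AUROC therefore tends to $\Pr\big(v(X)\chi_s^2<v(X')\widetilde\chi_s^2\big)$, with independent chi-squared variables. This is the stated expression. ∎

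## E FORMAL GUARANTEES FOR SECTION 3.3

**Proof of Theorem 3.** We first note that

$$P(\widehat{\mathcal N}\triangle\mathcal N)\to0\text{ in probability}\quad\Longrightarrow\quad\tau_n=O_{\Pr}(sh^3). \tag{15}$$

Indeed, the left side implies that $P\{s_T>\tau_n\}\to1-P(\mathcal N)>0$. By Theorem 1 and Markov's inequality, $P\{s_T>Ksh^3\}$ is less than half this limit with probability close to one, once $K$ and $n$ are large.

*(a) implies (c).* By Theorem 2(i), the thresholds $\tau_n^*=s\,C_{k,L}(tp_0)^{-\gamma}$ satisfy (c).

Now let $\tau_n$ be any thresholds with $P(\widehat{\mathcal N})\to P(\mathcal N)$ in probability. The regions accepted by $\tau_n$ and $\tau_n^*$ are nested, so $P(\widehat{\mathcal N}\triangle\mathcal N)\to0$. On $\{p>0\}$, this transfers to every admissible $Q$ by absolute continuity. On $\{p=0\}$, the accepted $Q$-mass vanishes by (15) and Theorem 2(i). This also proves the last sentence of the theorem.

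*(c) implies (b).* Take $Q=P$.

*(b) implies (a).* Suppose that (b) holds and (a) fails. After passing to a subsequence, one of the following two cases occurs.

*Case 1: training is early stopped and $s$ is constant.* Apply Theorem 2(ii) to $P(\cdot\mid\mathcal N)$ and $P(\cdot\mid\mathcal N^c)$. The limiting distribution functions $F_1,F_2$ are continuous and increase strictly from $0$ to $1$ on $(0,\infty)$. The convergence is therefore uniform.

Hence the infimum of $P(\widehat{\mathcal N}\triangle\mathcal N)$ over all thresholds converges in probability to

$$\min_{y\in[0,\infty]}\Big[P(\mathcal N)\big(1-F_1(y)\big)+P(\mathcal N^c)F_2(y)\Big]>0 .$$

This contradicts (b).

*Case 2: $t/n^{1+1/k}$ is bounded away from zero.* Then $nh^k$ is bounded. By (15), there is a $K\ge1$ such that $\Pr(\tau_n\le Ksh^3)\ge\frac34$ for large $n$. For $R>0$, define

$$O_n=\{x\in\mathcal N:\ P_n(B(x,Rh))=0\},\qquad\pi_n=\mathbb E\,P(O_n)=\int_{\mathcal N}\big(1-P(B(x,Rh))\big)^n\,P(dx).$$

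For almost every $x$, the sequence $nP(B(x,Rh))$ is bounded. Fatou's lemma gives $\liminf\pi_n>0$.

For two disjoint balls, the probability that both are empty is at most the product of the individual probabilities. So, for independent $X,X'\sim P$,

$$\operatorname{Var}P(O_n)\le\Pr(|X-X'|\le2Rh)\to0 .$$

Thus $P(O_n)\ge\pi_n/2$ with probability $1-o(1)$.

By (11) and Lemma 7,

$$\mathbb E\,P\big(O_n\cap\{\bar s_T\le Kh^3\}\big)\le\big(C\sqrt{K/R^3}+o(1)\big)\,\pi_n .$$

Fix $R$ so large that the right side is at most $\pi_n/16$ for large $n$. By Markov's inequality, this set has $P$-mass at most $\pi_n/4$ with probability at least $\frac34$.

All three events hold together with probability at least $\frac12-o(1)$. On their intersection, $P(\mathcal N\setminus\widehat{\mathcal N})\ge\pi_n/4$. Since $\liminf\pi_n>0$, this contradicts (b). ∎
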